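# An efficient AIC for the selection of seemingly unrelated regressions models with many covariates and many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seemingly unrelated regressions models can be selected with asymptotically minimal Kullback-Leibler loss whenever the numbers of covariates and responses add up to at most a fixed fraction, less than one, of the sample size. The number of candidate models is restricted, but all of them may be misspecified, and the design and the error covariance matrix are arbitrary. The criterion has a closed form if the number of responses is of smaller order than the sample size. In the remaining range, an explicit randomized criterion is constructed and a non-randomized one is proved to exist.

## I. Introduction

Akaike's information criterion (AIC) estimates the expected Kullback-Leibler information of a fitted model [1]. Its small-sample bias has been corrected for linear regression [2,3] and for multivariate regression with common covariates [4]. Van Velsen [5] derived a corrected AIC (AICc) for the seemingly unrelated regressions models of Zellner [6], in which each response has its own covariates. His correction is a lower bound on the magnitude of the leading bias term. It is derived for candidates that contain the true model, with the number of covariates $M$ and the number of responses $p$ fixed as the sample size $N$ grows. He left open how well one can select when the sample is small relative to the models and no candidate is correct.

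The standard for that situation is efficiency in the sense of Shibata [7]: the loss of the selected model, divided by the smallest loss among the candidates, should tend to one. Efficiency is classical for a single response [7,8]. The closest multivariate results known to us are those of Imori [9] and Yanagihara [10], who prove efficiency of $C_p$-type criteria with $p$ growing. They treat common covariates and a quadratic prediction loss, so the fitted mean is linear in the data and the fitted covariance matrix is not scored. In seemingly unrelated regressions, the fitted mean depends on the fitted covariance matrix. The latter need not be consistent if $M$ or $p$ is comparable to $N$, and the likelihood can have several modes [11].

In this work we prove that efficient selection in Kullback-Leibler loss is possible throughout the range $M+p\le(1-c)N$, for every $c>0$. Apart from the margin $c$, this is the whole range in which a candidate that uses all $M$ covariates has a maximum likelihood estimator.

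Section II states the results. For $p=o(N)$, it suffices to replace the number of regression coefficients in AIC by an explicit trace. For larger $p$, we perturb the data by a random matrix of low rank that leaves their distribution asymptotically unchanged, and we use the perturbation in place of a validation sample. Section III shows that AIC, AICc and BIC can each lose an unbounded factor, and Sec. IV discusses limitations. The proofs are in Appendices A–D.

## II. AICe and AICr

The data are
$$
Y=\mu+\mathcal E,\qquad \mu=ZB_0 .
$$
Here $Z$ is a known $N\times M$ matrix of rank $M$, the $M\times p$ matrix $B_0$ is arbitrary, and the rows of $\mathcal E$ are independent $N_p(0,\Sigma_0)$ with $\Sigma_0>0$. Let $\Pi$ be the orthogonal projection onto the column space of $Z$, and let $\Pi^\perp=I-\Pi$.

A candidate $m$ from a finite list $\mathcal M$ has an unrestricted covariance matrix and a mean $ZB$ in which specified entries of $B$ vanish. Its means form a linear space $L_m$ of dimension $K_m$. We use only the linearity of $L_m$, so linear restrictions across equations are also allowed. Let $(\hat\mu_m,\hat\Sigma_m)$ be a measurable choice of maximizer of the log-likelihood $\mathcal L$. The Kullback-Leibler information and the loss are
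$$
\Delta(\nu,\Sigma)=Np\ln2\pi+N\ln\operatorname{Det}\Sigma+\operatorname{Tr}\{(\nu-\mu)^{\rm T}(\nu-\mu)+N\Sigma_0\}\Sigma^{-1},
$$
$$
\ell_m=\Delta(\hat\mu_m,\hat\Sigma_m)-\Delta(\mu,\Sigma_0).
$$
Let $b_m$ be the infimum of $\Delta(\nu,\Sigma)-\Delta(\mu,\Sigma_0)$ over $\nu\in L_m$ and $\Sigma>0$, and put $r_m=b_m+K_m+p^2$.

All of these quantities may depend on $N$. We use three assumptions.

* **(A1)** $M+p\le(1-c)N$ for a fixed $c>0$.
* **(A2)** $\sum_{m\in\mathcal M}e^{-tr_m}\to0$ for every $t>0$.
* **(A3)** $\ln|\mathcal M|\le\sqrt N$.

Assumption (A2) is the analogue of Shibata's condition [7]. It holds automatically if $p\to\infty$ and $\ln|\mathcal M|=o(p^2)$.

To see the role of (A1), suppose that $M+p>N$ and that every covariate occurs in some equation of a candidate. Almost surely, $\Pi^\perp Yz=0$ for a vector $z$ with no zero entry. The candidate then contains a $B$ with $(Y-ZB)z=0$, so its likelihood is unbounded.

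**Theorem 1.** *There is a non-randomized criterion, depending only on $Y$, $Z$, $\mathcal M$ and $c$, whose minimizer $\hat m$ satisfies*
$$
\frac{\ell_{\hat m}}{\min_{m\in\mathcal M}\ell_m}\to1\quad\text{in probability} \tag{1}
$$
*along every sequence of problems that satisfies (A1)–(A3).*

Theorem 1 will follow from the three theorems below. From now on, $C$ denotes constants that depend only on $c$, and $N$ is sufficiently large.

### A. The case $p=o(N)$

Let the columns of $X_m$ be a basis of $\operatorname{vec}L_m$. Define
$$
\hat P_m=X_m\{X_m^{\rm T}(\hat\Sigma_m^{-1}\otimes I_N)X_m\}^{-1}X_m^{\rm T}(\hat\Sigma_m^{-1}\otimes I_N),\qquad
\tilde\Sigma=\frac{Y^{\rm T}\Pi^\perp Y}{N-M}.
$$
As in Ref. [5], the partial trace $\operatorname{Tr}_{\rm S}$ replaces each $N\times N$ block of an $Np\times Np$ matrix by its trace. We set
$$
{\rm AICe}_m=-2\mathcal L(\hat\mu_m,\hat\Sigma_m)+2\operatorname{Tr}\big(\tilde\Sigma\,\hat\Sigma_m^{-1}\operatorname{Tr}_{\rm S}\hat P_m\big)+p(p+1). \tag{2}
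$$
Replacing $\tilde\Sigma$ by $\hat\Sigma_m$ gives back AIC. The use of the residuals of the largest model follows Mallows [12] and Fujikoshi and Satoh [13].

**Theorem 2.** *Assume (A1), (A2) and $p/N\to0$. There is a random variable $\zeta$, the same for all candidates, such that*
$$
\max_m\frac{|{\rm AICe}_m-\Delta(\hat\mu_m,\hat\Sigma_m)-\zeta|}{\ell_m}\to0\quad\text{in probability.} \tag{3}
$$
*Moreover, with probability tending to one, $r_m\le C\ell_m$ for all $m$.*

*Both statements remain true if the fits are arbitrary solutions of the likelihood equations, and if $\mu=ZB_0$ is weakened to $\|\Pi^\perp\mu\Sigma_0^{-1/2}\|=o(\sqrt N)$ in operator norm.*

An iterative fitting algorithm may therefore stop at a local maximum without invalidating the criterion. The last clause admits infinite-dimensional data-generating models.

### B. The case of large $p$

If $p/N$ does not vanish, $\tilde\Sigma$ is not consistent. We then use randomization. Adding noise to estimate prediction error goes back at least to Breiman [14], and Refs. [15,16] develop it for discontinuous estimators. Those constructions draw noise with the error covariance matrix, which is unavailable here. Dharamshi *et al.* [17] split Gaussian data with unknown covariance, but the training part has a different law from the full data. We require the law to be preserved in total variation, a requirement that also appears in sample amplification [18].

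Put $q=\lceil(\ln N)^{1/3}\rceil$ and $a=40^{-2q}$. Let $v=(v_{-q},\dots,v_q)$, where $v_0\in\mathbb R^N$ and all other $v_j$ lie in the range of $\Pi^\perp$. Define
$$
T=\frac aN\sum_{j=-q}^{q-1}(v_jv_{j+1}^{\rm T}+v_{j+1}v_j^{\rm T}),\qquad
\mathcal K=\{v:\ |v_j|\le3\sqrt N\text{ for all }j\}.
$$
On $\mathcal K$ we have $\|T\|\le36qa\le1/4$. Independently of $Y$, draw $v$ from the density on $\mathcal K$ proportional to
$$
e^{-|v|^2/2}\operatorname{Det}(I-T)^{-p/2}. \tag{4}
$$
The perturbed data are
$$
Y'=\Phi^{-1}Y,\qquad \Phi=\Pi-\Pi T+(\Pi^\perp-\Pi^\perp T\Pi^\perp-T\Pi T)^{1/2}. \tag{5}
$$

Fit every candidate once, to $Y'$. Denote the fits by $(\hat\mu_m',\hat\Sigma_m')$, the residuals by $R_m'=Y'-\hat\mu_m'$, and the log-likelihood by $\mathcal L'$. Define numbers $\alpha_j$ and vectors $\xi_\pm\in\mathbb R^p$ by
$$
\sum_{j=1}^q\alpha_jx^j=1-(1-x/18)^q,\qquad \xi_\pm=\sum_{j=1}^q\alpha_ja^{-j}\,Y'^{\rm T}v_{\pm j}.
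$$
The randomized criterion is
$$
{\rm AICr}_m=-2\mathcal L'(\hat\mu'_m,\hat\Sigma'_m)+\big(\xi_--2R_m'^{\rm T}v_0+aY'^{\rm T}v_1\big)^{\rm T}(\hat\Sigma_m')^{-1}\xi_+ . \tag{6}
$$

In the next two theorems, the fits may be any measurable functions of the data that satisfy
$$
\Pi\hat\mu=\hat\mu,\qquad \hat\Sigma=N^{-1}(Y-\hat\mu)^{\rm T}(Y-\hat\mu). \tag{7}
$$
Maximum likelihood fits are of this form. No continuity is assumed. We write $\varepsilon_N=\exp(-c^2q/576)$.

**Theorem 3.** *Assume (A1), (A3) and $p\ge N/\ln N$. For all $B_0$ and $\Sigma_0$, the total variation distance between the laws of $Y'$ and $Y$ is at most $C\varepsilon_N$. With probability at least $1-C\varepsilon_N$,*
$$
\max_m|{\rm AICr}_m-\Delta(\hat\mu_m',\hat\Sigma_m')|\le C\varepsilon_NNp .
$$

**Theorem 4.** *Under the same assumptions, there are non-randomized statistics $\hat\Delta_m(Y)$ such that, for all $B_0$ and $\Sigma_0$, with probability at least $1-C\varepsilon_N^{1/4}$,*
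$$
\max_m|\hat\Delta_m(Y)-\Delta(\hat\mu_m,\hat\Sigma_m)|\le\varepsilon_N^{1/4}Np .
$$

*Proof of Theorem 1.* Suppose that a criterion equals $\Delta(\hat\mu_m,\hat\Sigma_m)$ up to a common constant and errors of at most $\epsilon\ell_m$. Its minimizer then satisfies $(1-\epsilon)\ell_{\hat m}\le(1+\epsilon)\min_m\ell_m$.

If $p<N/\ln N$, use AICe and Theorem 2. Otherwise use $\hat\Delta_m$. In that case, Lemma 1 of Appendix A gives $\min_m\ell_m\ge p^2/320$ with probability tending to one, while $\varepsilon_N^{1/4}Np\le\varepsilon_N^{1/4}p^2\ln N=o(p^2)$. ∎

By the total variation bound, Lemma 1 also applies to the fits to $Y'$. Hence AICr selects efficiently among these fits. Their joint law differs by $o(1)$ in total variation from that of the original fits.

## III. A comparison with AIC, AICc and BIC

The criteria to be compared are ${\rm AIC}=-2\mathcal L+2K+p(p+1)$, the criterion of Ref. [5],
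$$
{\rm AICc}={\rm AIC}+N^{-1}\{3K(p+1)+2K^2/p+p(p+1)^2\},
$$
and BIC, which charges $\ln N$ per parameter.

Take $p=4$, $\Sigma_0=I$, $M=\lfloor0.9N\rfloor$ and $n=\lfloor\sqrt N\rfloor$. In candidate 1, all equations use the first $n$ covariates. Candidate 2 differs only in that its first equation uses all $M$ covariates. Theorem 2 applies, so AICe is efficient for every $B_0$.

Suppose first that $\mu=0$. Each likelihood factorizes into a common part for responses 2–4 and the regression of response 1 on its covariates and the other responses. The residual sums of squares of these regressions are distributed as $\chi^2_{N-n-3}$ and $\chi^2_{N-M-3}$. Therefore
$$
N^{-1}({\rm AICc}_2-{\rm AICc}_1)\to\ln0.1+1.8+0.405<0
$$
in probability. Thus AICc, and also AIC, selects candidate 2 with probability tending to one. Since $\|\hat\mu_1\|_F^2\sim\chi^2_{4n}$ and $\hat\Sigma_1=I+O_p(N^{-1/2})$, we have $\ell_1=O_p(\sqrt N)$. By Theorem 2, $\ell_2\ge N/C$ with probability tending to one. Both criteria lose a factor of order at least $\sqrt N$.

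Now let the first column of $\mu$ be orthogonal to the first $n$ covariates and have squared length $N^{3/2}$, with the other columns zero. The difference of the values of $-2\mathcal L$ is $\frac12N\ln N+O_p(N)$, so BIC selects candidate 1. Here $\ell_1\ge b_1=N\ln(1+\sqrt N)$. On the other hand, $\ell_2=O_p(N)$, because $\operatorname{Det}\hat\Sigma_2$ and $\|\hat\Sigma_2^{-1}\|$ are $O_p(1)$. So BIC loses a factor of order at least $\ln N$.

## IV. Discussion

For $p=o(N)$, efficiency costs one extra trace per candidate, even if some equations use a large fraction of the degrees of freedom. For $p$ comparable to $N$, our results establish what is attainable in principle. The rate $\varepsilon_N$ is too slow to support a small-sample recommendation of AICr, and the statistics of Theorem 4 come from a minimax argument, not from a formula. We have not carried out simulations. The proofs use normal errors, and they do not cover $(M+p)/N\to1$.

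## Appendix A: Lower bound on the loss

The transformation $Y\mapsto Y\Sigma_0^{-1/2}$, applied also to the means and the fits, leaves the losses and the penalties in Eqs. (2) and (6) unchanged. It shifts $\Delta$ and $-2\mathcal L$ by the same constant. In Appendices A–C we therefore take $\Sigma_0=I$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We put $\langle A,B\rangle_\Theta=\operatorname{Tr}(A\Theta B^{\rm T})$, with norm $\|\cdot\|_\Theta$ if $\Theta>0$, and we omit the subscript on the inner product if $\Theta=I$. The following standard facts are used.

* **(F1)** For $n\ge p$, the singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [19].
* **(F2)** If $g$ is standard Gaussian and $A$ has rank at most $k$, then $|g^{\rm T}Ag-\operatorname{Tr}A|\le C\|A\|(\sqrt{kt}+t)$, except with probability $2e^{-t}$ [20, Thm. 6.2.1].
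* **(F3)** A $p\times j$ matrix, $j\le p$, with independent centered entries bounded by $b$ has norm at most $Cb\sqrt p$ with positive probability [20, Thm. 4.4.5].
* **(F4)** Under a standard Gaussian law, $\operatorname{Var}f\le E|\nabla f|^2$. A law with density $e^f$ relative to it has relative entropy at most $\frac12E'|\nabla f|^2$, where $E'$ is its own expectation [21, Thms. 3.20 and 5.4].

Put $\kappa=32/c^2$. By (A1), $\sqrt{N-M}-\sqrt p\ge c\sqrt N/2$. By (F1), the event
$$
\mathcal F=\{\|\mathcal E\|\le3\sqrt N,\ \ \mathcal E^{\rm T}\Pi^\perp\mathcal E\ge(2N/\kappa)I\}
$$
therefore fails with probability at most $Ce^{-N/C}$.

For a fit satisfying Eq. (7), write
$$
\Theta=\hat\Sigma^{-1},\quad D=\hat\mu-\mu,\quad R=\mathcal E-D,\quad G=\mathcal E^{\rm T}\mathcal E-NI .
$$
Since $R^{\rm T}R\ge Y^{\rm T}\Pi^\perp Y$, we have $\Theta\le\kappa I$ on $\mathcal F$. This also holds under the weaker condition on $\mu$ in Theorem 2. Directly from the definitions,
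$$
\ell=s(\Theta)+\|D\|_\Theta^2,\qquad s(\Theta)=N(\operatorname{Tr}\Theta-\ln\operatorname{Det}\Theta-p),
$$
$$
\Delta+2\mathcal L=2\langle\mathcal E,D\rangle_\Theta-\operatorname{Tr}\Theta G=\operatorname{Tr}\Theta(\mathcal E^{\rm T}\mathcal E+NI-2\mathcal E^{\rm T}R). \tag{8}
$$
The scalar inequality $(1-\sqrt\theta)^2\le\theta-1-\ln\theta$ gives
$$
N\|I-\Theta^{1/2}\|_F^2\le s(\Theta). \tag{9}
$$

**Lemma 1.** *On $\mathcal F$, every fit satisfying Eq. (7) has $\|G\|_F^2\le160N\ell$. For $x\ge0$, outside a further event of probability at most $C/(p^2+x)$, all such fits satisfy $p^2\le320\,\ell+2x$.*

*Proof.* The matrix $O=R\Theta^{1/2}$ satisfies $O^{\rm T}O=NI$. Also,
$$
\mathcal E-O=D\Theta^{1/2}+\mathcal E(I-\Theta^{1/2}),
$$
so $\|\mathcal E-O\|_F\le\|D\|_\Theta+3\sqrt{s(\Theta)}\le\sqrt{10\ell}$ by Eq. (9). The first claim follows from $G=\mathcal E^{\rm T}(\mathcal E-O)+(\mathcal E-O)^{\rm T}O$.

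The Wishart moments are $E\operatorname{Tr}G^2=Np(p+1)$ and $E\operatorname{Tr}G^3=Np(p^2+3p+4)$. The gradient of $\|G\|_F^2/N$ is $4\mathcal EG/N$. By (F4), the variance of $\|G\|_F^2/N$ is at most $16N^{-2}E\operatorname{Tr}(NG^2+G^3)\le Cp^2$. Chebyshev's inequality gives $\|G\|_F^2/N\ge p^2/2-x$ with the stated probability. ∎

## Appendix B: Proof of Theorem 2

We approximate $\Theta$ by a member of a fixed countable set, in such a way that the cost of a union bound is at most a multiple of $(p/N)\ell$. Weighted union bounds of this kind are standard in model selection [22].

### 1. A weighted net

**Lemma 2.** *For $0<\delta\le1/2$, there are a countable set $\mathcal N$ of matrices $0<\Omega\le2\kappa I$ and weights $w(\Omega)\ge0$ with $\sum_\Omega e^{-w(\Omega)}\le2$ that have the following property. For every $0<\Theta\le\kappa I$, some $\Omega\in\mathcal N$ satisfies*
$$
\|\Omega^{-1/2}\Theta\Omega^{-1/2}-I\|\le\delta,\qquad w(\Omega)\le C_\delta\,\frac pN\,s(\Theta),
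$$
*where $C_\delta$ depends only on $\delta$ and $c$.*

*Proof.* Let $\Sigma=\Theta^{-1}$ have eigenvalues $\sigma_i\ge1/\kappa$, and fix $0<\gamma<1$. Replacing by 1 all eigenvalues with $|\sigma_i-1|\le\gamma$ gives a matrix $I+A\Lambda A^{\rm T}$. Here $\Lambda$ is a diagonal matrix of signs, and $A$ has one column for each remaining eigenvalue, namely an eigenvector of length $|\sigma_i-1|^{1/2}$.

Round the entries of $A$, independently and without bias, to neighbouring multiples of $\gamma/\sqrt p$. By (F3), some outcome $A'$ has $\|A'-A\|\le C\gamma$. Put $\Sigma'=I+A'\Lambda A'^{\rm T}$. Both $\|\Sigma^{-1/2}\|^2$ and $\|\Sigma^{-1/2}A\|^2$ are at most $\kappa$, so
$$
\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|\le C\gamma .
$$
Choose $\gamma$ so that the right-hand side is at most $\delta$. Then $\Omega=\Sigma'^{-1}$ satisfies the first inequality, and $\Omega\le2\kappa I$. Let $\mathcal N$ consist of all matrices so obtained.

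Give a column $\gamma z/\sqrt p$, with $z\in\mathbb Z^p$, the weight $C_1p\ln(2+|z|/\sqrt p)$. By comparison of volumes, at most $(Ck)^p$ lattice points have $|z|\le k\sqrt p$ for $k\ge1$. For $C_1$ large, the sum of $e^{-\text{weight}}$ over all columns is therefore at most
$$
\sum_{k\ge1}(Ck)^p(k+1)^{-C_1p}\le1/4 .
$$
Let $w(\Omega)$ be the least total weight of a representation of $\Omega$. Summing over the number of columns and over the signs gives $\sum e^{-w}\le\sum_{j\ge0}2^j4^{-j}=2$.

The column of $A'$ that belongs to $\sigma_i$ has weight at most $C_1p\ln(3+|\sigma_i-1|^{1/2}/\gamma)$. Since $|\sigma_i-1|>\gamma$, this is at most $C_\delta p(\sigma_i^{-1}-1+\ln\sigma_i)$. Summation over $i$ completes the proof. ∎

### 2. Bounds for fixed weight matrices

By (A2), there is a sequence $t_N\to0$ such that $x_m=t_Nr_m$ satisfies $\sum_me^{-x_m}\to0$. In particular, $\min_mx_m\to\infty$. By Lemma 1, with probability tending to one, $\mathcal F$ holds and
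$$
p^2\le320\,\ell_m+2x_m\quad\text{for all }m. \tag{10}
$$
By (F1), both $\eta=\|G\|/N$ and $\|\tilde\Sigma-I\|$ tend to zero in probability, under either condition on $\mu$.

Fix a small $\delta$. The constants $C$ below do not depend on it. For a candidate $m$, whose index we now drop, and for $\Omega\in\mathcal N$, put
$$
t=x_m+w(\Omega),\qquad\omega^2=K+p^2+t .
$$
Except with probability $Ce^{-t}$,
$$
|\langle A,\mathcal EH\rangle|\le C\omega\|A\|_F\|H\|\quad\text{for all }A\in(L+\mathbb R\mu)\Omega^{1/2},\ H\in\mathbb R^{p\times p}. \tag{11}
$$
Indeed, for fixed $A$ and $H$ of norm at most one, the inner product is centered Gaussian with variance at most one. The two unit balls have $\frac14$-nets of sizes at most $9^{K+1}$ and $9^{p^2}$. A union bound and bilinearity give Eq. (11).

Let $Q_\Omega$ be the orthogonal projection onto $L\Omega^{1/2}$. Put
$$
V=\|Q_\Omega(\mathcal E\Omega^{1/2})\|_F^2,\qquad\beta=(I-Q_\Omega)(\mu\Omega^{1/2}).
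$$
The error $D_\Omega$ of generalized least squares with weight $\Omega$ satisfies $D_\Omega\Omega^{1/2}=Q_\Omega(\mathcal E\Omega^{1/2})-\beta$. Hence
$$
\|D_\Omega\|_\Omega^2=V+\|\beta\|_F^2,\qquad\langle\mathcal E,D_\Omega\rangle_\Omega=V-\langle\mathcal E\Omega^{1/2},\beta\rangle .
$$
The quadratic form $V$ has rank $K$, norm at most $2\kappa$, and mean
$$
k(\Omega)=\operatorname{Tr}(\Omega\operatorname{Tr}_{\rm S}Q_\Omega)=\operatorname{Tr}\big[\{X^{\rm T}(\Omega\otimes I)X\}^{-1}X^{\rm T}(\Omega^2\otimes I)X\big]. \tag{12}
$$
By (F2) and the Gaussian tail bound, except with probability $Ce^{-t}$,
$$
|\langle\mathcal E,D_\Omega\rangle_\Omega-k(\Omega)|\le C\sqrt t\,(\omega+\|D_\Omega\|_\Omega),\qquad k(\Omega)\le\|D_\Omega\|_\Omega^2+C\omega\sqrt t . \tag{13}
$$

Since $\sum_{m,\Omega}e^{-t}\to0$, we may assume that Eqs. (10), (11) and (13) hold for all $m$ and $\Omega$ simultaneously. The remaining argument is deterministic.

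### 3. Passage to the fitted weight matrix

Take any solution of the likelihood equations. These consist of Eq. (7) and the condition $\langle\mathcal E-D,A\rangle_\Theta=0$ for all $A\in L$. Choose $\Omega$ for this $\Theta$ by Lemma 2, so that $\Theta-\Omega=\Omega^{1/2}H\Omega^{1/2}$ with $\|H\|\le\delta$. Then $\|D\|_\Omega^2\le2\ell$. Put $u^2=\ell+\omega^2$.

The difference $d=D-D_\Omega$ lies in $L$. The two sets of normal equations and Eq. (11) give
$$
\|d\|_\Omega^2=\langle\mathcal E-D,d\rangle_{\Theta-\Omega}\le C\delta u\|d\|_\Omega .
$$
Thus $\|d\|_\Omega\le C\delta u$. A second application of Eq. (11) yields
$$
|\langle\mathcal E,D\rangle_\Theta-\langle\mathcal E,D_\Omega\rangle_\Omega|\le|\langle\mathcal E,D\rangle_{\Theta-\Omega}|+|\langle\mathcal E,d\rangle_\Omega|\le C\delta u^2 .
$$

Choose the basis $X$ so that $X^{\rm T}(\Omega\otimes I)X=I_K$. Replacing $\Omega$ by $\Theta$ changes each of the two $K\times K$ factors in Eq. (12) by at most $C\delta$ in norm. Hence $|k(\Theta)-k(\Omega)|\le C\delta K$. With Eq. (13), we obtain
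$$
|\langle\mathcal E,D\rangle_\Theta-k(\Theta)|\le C(\delta u^2+u\sqrt t),\qquad k(\Theta)\le C(\ell+\delta u^2+u\sqrt t). \tag{14}
$$

Next we show that $u^2\le C\ell$. The matrix $\operatorname{Tr}_{\rm S}Q_\Theta$ lies between $0$ and $NI$ and has trace $K$. Each eigenvalue of $\Theta$ below $1/2$ contributes more than $N/6$ to $s(\Theta)$. Computing the trace in an eigenbasis of $\Theta$ therefore gives
$$
K\le2k(\Theta)+6s(\Theta).
$$
Together with Eqs. (10) and (14), this gives $u^2\le C(\ell+t+\delta u^2+u\sqrt t)$.

Since $b_m\le\ell$, we have $r_m\le u^2$. Consequently
$$
t\le(t_N+C_\delta p/N)\,u^2=o(u^2),
$$
uniformly in $m$. For $\delta$ small and $N$ large, it follows that
$$
r_m\le u^2\le C\ell,\qquad|\langle\mathcal E,D\rangle_\Theta-k(\Theta)|\le C\delta\ell . \tag{15}
$$

### 4. The covariance term

Put $J=\Theta^{1/2}G\Theta^{1/2}/N$. By Eq. (7),
$$
N(I-\Theta)=\Theta^{1/2}(G+D^{\rm T}D-\mathcal E^{\rm T}D-D^{\rm T}\mathcal E)\Theta^{1/2},
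$$
and hence
$$
\operatorname{Tr}(I-\Theta)G=\operatorname{Tr}GJ+\operatorname{Tr}D^{\rm T}DJ-2\langle D\Omega^{1/2},\mathcal EJ\Omega^{-1/2}\rangle .
$$
The second term on the right is at most $\eta\ell$ in absolute value. Since $\|J\Omega^{-1/2}\|\le C\eta$, Eqs. (11) and (15) bound the third term by $C\eta\ell$.

For the first term, Eq. (9) gives $\|J-G/N\|_F\le C\eta\sqrt{\ell/N}$, and Lemma 1 gives $\|G\|_F\le C\sqrt{N\ell}$. Therefore
$$
\big|\operatorname{Tr}(I-\Theta)G-\|G\|_F^2/N\big|\le C\eta\ell . \tag{16}
$$

The matrix $(\Theta\otimes I)\hat P$ is positive semidefinite, with trace $k(\Theta)\le\kappa K$. The trace in Eq. (2) thus differs from $k(\Theta)$ by at most $C\|\tilde\Sigma-I\|\ell$. Set
$$
\zeta=p(p+1)+\operatorname{Tr}G-\|G\|_F^2/N .
$$
Equations (8), (15) and (16) give
$$
|{\rm AICe}-\Delta-\zeta|\le C(\delta+\eta+\|\tilde\Sigma-I\|)\,\ell
$$
for all candidates and all solutions of their likelihood equations. As $\delta$ can be arbitrarily small, Eq. (3) follows. ∎

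## Appendix C: Proof of Theorem 3

Given $Y'$, the vectors $v_j$ form a truncated Gaussian chain. Its weak correlations contain the unobserved matrices in Eq. (8), and the coefficients $\alpha_j$ extract them.

### 1. The conditional law of $v$

Because $\Pi T\Pi=0$, multiplication in Eq. (5) gives
$$
\Phi^{\rm T}\Phi=I-T,\qquad\Phi\Pi=\Pi .
$$
Thus $Y'=\mu+\mathcal E'$ with $\mathcal E'=\Phi^{-1}\mathcal E$. The Jacobian of $\mathcal E'\mapsto\Phi\mathcal E'$ is $\operatorname{Det}(I-T)^{p/2}$, which cancels the determinant in Eq. (4). The joint density of $(v,\mathcal E')$ is therefore proportional to
$$
1_{\mathcal K}(v)\exp\big\{-\tfrac12\|\mathcal E'\|_F^2-\tfrac12|v|^2+\tfrac12\operatorname{Tr}\mathcal E'^{\rm T}T\mathcal E'\big\}. \tag{17}
$$
The trace equals $a\,v^{\rm T}\mathcal Av$, where the symmetric operator $\mathcal A$ has blocks
$$
\mathcal A_{ij}=N^{-1}\Pi_i\mathcal E'\mathcal E'^{\rm T}\Pi_j\quad\text{if }|i-j|=1,
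$$
and all other blocks vanish. Here $\Pi_0=I$, and $\Pi_j=\Pi^\perp$ for $j\ne0$.

Put $U=\Pi^\perp Y'=\Pi^\perp\mathcal E'$ and $S=U^{\rm T}U/N$, and let
$$
\mathcal F'=\{\|\mathcal E'\|^2\le18N,\ S\ge\kappa^{-1}I\}.
$$
We have $\|\Phi\|^2\le2$, $\|\Phi^{-1}\|^2\le2$ and $\Pi^\perp\mathcal E=\Pi^\perp\Phi U$. Hence $\mathcal F$ implies $\mathcal F'$.

On $\mathcal F'$ we have $\|\mathcal A\|\le36$, so $\mathcal C=(I-a\mathcal A)^{-1}$ is positive definite with norm at most 2. By Eq. (17), the law of $v$ given $\mathcal E'$ is $N(0,\mathcal C)$ conditioned on $\mathcal K$. By (F1), $\mathcal K$ has probability at least $1/2$ under $N(0,\mathcal C)$. Consequently, on $\mathcal F'$,
$$
\text{the law of }v\text{ given }\mathcal E'\text{ is at most twice the measure }N(0,\mathcal C). \tag{18}
$$

### 2. The law of $Y'$

Let $e^f$ be the density of $\mathcal E'$ relative to the standard Gaussian law. Integrating Eq. (17) over $v$ and differentiating gives
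$$
\nabla f=E(T\mid\mathcal E')\,\mathcal E' .
$$
On $\mathcal F'$, Eq. (18) gives $\|E(vv^{\rm T}\mid\mathcal E')\|\le4$. Hence $\|E(T\mid\mathcal E')\|\le16qa/N$ and $\|\nabla f\|_F^2\le Cq^2a^2$.

Outside $\mathcal F'$, we use $\|\nabla f\|_F\le\|\mathcal E\|_F$. By the Cauchy-Schwarz inequality, this event contributes at most $CN^2e^{-N/C}$ to $E\|\nabla f\|_F^2$. By (F4) and Pinsker's inequality, the total variation distance is at most $Cqa\le C\varepsilon_N$.

### 3. The penalty

Fix $\mathcal E'$ in $\mathcal F'$. This fixes every fit to $Y'$, however irregular the fitting rule is. Let $E_*$ denote expectation for $v\sim N(0,\mathcal C)$.

Put $n=|i-j|\le2q$. The block $(\mathcal A^k)_{ij}$ vanishes for $k<n$, so the Neumann series for $\mathcal C$ gives
$$
\|a^{-n}\mathcal C_{ij}-(\mathcal A^n)_{ij}\|\le72\,a\,36^{2q}.
$$
The block $(\mathcal A^n)_{ij}$ is the product of the blocks along the path from $i$ to $j$. For $i,j\ge1$, this gives
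$$
U^{\rm T}(\mathcal A^j)_{j0}=S^j\mathcal E'^{\rm T},\qquad
U^{\rm T}(\mathcal A^{i+j})_{j,-i}U=S^j\mathcal E'^{\rm T}\mathcal E'S^i,\qquad
U^{\rm T}(\mathcal A^{j-1})_{j1}U=NS^j .
$$

Put $F=I-(I-S/18)^q$ and $\rho=a\,38^{2q}=(19/20)^{2q}$. We have $\sum_j|\alpha_j|\le(19/18)^q$, and $Y'^{\rm T}v_j=U^{\rm T}v_j$ for $j\ne0$. It follows that, in operator norm,
$$
\begin{aligned}
E_*\,\xi_+v_0^{\rm T}&=F\mathcal E'^{\rm T}+O(\rho\sqrt N),\\
E_*\,\xi_+\xi_-^{\rm T}&=F\mathcal E'^{\rm T}\mathcal E'F+O(\rho N),\\
a\,E_*\,\xi_+v_1^{\rm T}Y'&=NF+O(\rho N).
\end{aligned}
$$
Since $\kappa^{-1}I\le S\le18I$, we have $\|F-I\|\le e^{-q/(18\kappa)}=\varepsilon_N$. Also, $\rho\le\varepsilon_N$.

For any of the fits to $Y'$, write $\Theta'=(\hat\Sigma')^{-1}$. Equation (7) gives $\|\Theta'\|\le\kappa$ and $\|R'\Theta'^{1/2}\|=\sqrt N$. The $E_*$-mean of the penalty in Eq. (6) is therefore
$$
\operatorname{Tr}\Theta'(\mathcal E'^{\rm T}\mathcal E'-2\mathcal E'^{\rm T}R'+NI)+O(\varepsilon_NNp).
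$$
By Eq. (8), the trace is exactly $\Delta+2\mathcal L'$ at this fit.

As a quadratic form in the standard Gaussian vector $\mathcal C^{-1/2}v$, the penalty has a matrix of rank at most $p$. Its norm is at most $CN(2/a)^{2q}=N^{1+o(1)}$, since $q^2=o(\ln N)$. Apply (F2) with $t=2\sqrt N$. As $p\ge N/\ln N$, the penalty deviates from its mean by at most
$$
Np\cdot N^{-1/4+o(1)}\le\varepsilon_NNp,
$$
except with probability $2e^{-2\sqrt N}$.

By Eq. (18) and (A3), the conditional probability that this fails for some candidate is at most $4e^{-\sqrt N}$. Adding the probability that $\mathcal F'$ fails completes the proof. ∎

## Appendix D: Proof of Theorem 4

We first remove the randomization for an arbitrary prior on $\vartheta=(B_0,\Sigma_0)$, and then apply a minimax theorem. The use of weak side information to prove concentration of a posterior is familiar from Ref. [23].

### 1. Separating the fit from the parameter

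In this Appendix, let $U=\Pi^\perp Y$ and $U^+=(U^{\rm T}U)^{-1}U^{\rm T}$. In the Euclidean space of pairs of $N\times N$ matrices, with norm $|\cdot|$, define
$$
h(\vartheta,Y)=\frac1{\sqrt p}\Big(\mathcal EU^+,\ U^{+\rm T}(\mathcal E^{\rm T}\mathcal E+N\Sigma_0)U^+\Big),\qquad
g_m(Y)=\frac1{N\sqrt p}\Big(-2R_m\Theta_mU^{\rm T},\ U\Theta_mU^{\rm T}\Big).
$$
Both are invariant under the transformation of Appendix A. The function $h$ does not involve the candidate, and $g_m$ does not involve $\vartheta$. Since $U^+U=I$, Eq. (8) becomes
$$
\Delta(\hat\mu_m,\hat\Sigma_m)+2\mathcal L(\hat\mu_m,\hat\Sigma_m)=Np\,\langle g_m(Y),h(\vartheta,Y)\rangle . \tag{19}
$$
From $U^{\rm T}U\le R_m^{\rm T}R_m=N\hat\Sigma_m$ we get $|g_m|\le\sqrt5$.

On $\mathcal F$, both components of $\sqrt p\,h$ have rank at most $p$ and operator norm at most $C$, whether evaluated at $Y$ or at $Y'$. Thus $|h|\le C_2$ there, for a constant $C_2$. We redefine $h$ as zero wherever its norm exceeds $C_2$. Equation (19) then still holds on $\mathcal F$, for both $Y$ and $Y'$.

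Write $H=h(\vartheta,Y)$ and $H'=h(\vartheta,Y')$. The matrix $\Phi-I$ annihilates every vector orthogonal to all $\Pi^\perp v_j$, so $Y'-Y$ has rank at most $2q+1$. The components of $h$ are formed by a fixed number of sums, products, transposes and inverses. Those of $H-H'$ therefore have rank at most $Cq$ on $\mathcal F$, which gives $|H-H'|\le C\sqrt{q/p}$ there. Hence
$$
E|H-H'|\le C\varepsilon_N . \tag{20}
$$

Let $\tau_m$ be the penalty in Eq. (6), divided by $Np$ and truncated to $[-3C_2,3C_2]$. It is a function of $(Y,v)$. By Theorem 3,
$$
E\max_m|\tau_m-\langle g_m(Y'),H'\rangle|\le C\varepsilon_N . \tag{21}
$$
Both bounds are uniform in $\vartheta$.

### 2. The Bayes risk

Draw $\vartheta$ from any finitely supported prior, and put $\psi(y)=E(H\mid Y=y)$. Then $|\psi|\le C_2$. Since $v$ is independent of $(\vartheta,Y)$, we also have $\psi(Y)=E(H\mid Y,v)$. As $Y'$ is a function of $(Y,v)$,
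$$
E|\psi(Y)-\psi(Y')|^2=E|H-\psi(Y')|^2-E|H-\psi(Y)|^2 .
$$
By Eq. (20), the first term on the right is within $C\varepsilon_N$ of $E|H'-\psi(Y')|^2$. By the total variation bound, that quantity is within $C\varepsilon_N$ of the second term. Thus
$$
E|\psi(Y)-\psi(Y')|^2\le C\varepsilon_N . \tag{22}
$$

By Eq. (20), we may replace $H'$ by $H$ in Eq. (21). Jensen's inequality, conditionally on $(Y,v)$, then gives
$$
E\max_m|\tau_m-\langle g_m(Y'),\psi(Y)\rangle|\le C\varepsilon_N .
$$
Combining this with Eqs. (21) and (22) yields
$$
E\max_m|\langle g_m(Y'),H'-\psi(Y')\rangle|\le C\sqrt{\varepsilon_N}.
$$
The integrand is a bounded function of $(\vartheta,Y')$. One more use of the total variation bound gives
$$
E\max_m|\langle g_m(Y),H-\psi(Y)\rangle|\le C\sqrt{\varepsilon_N}. \tag{23}
$$

### 3. Removal of the prior

We use Fan's minimax theorem [24] in the following form. Let $\phi(x,y)$ be a real function on a product of two convex sets, the first of which is compact. If $\phi$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y\phi=\sup_y\min_x\phi$.

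The measurable functions $\psi$ with $|\psi|\le C_2$ form a convex, weakly compact set in $L^2$ of the standard Gaussian measure on $\mathbb R^{N\times p}$. The left-hand side of Eq. (23) is affine in the prior and convex in $\psi$. By bounded convergence, it is norm continuous on this set, and hence weakly lower semicontinuous.

There is therefore a single function $\psi_*$ for which Eq. (23) holds under every $\vartheta$. Define
$$
\hat\Delta_m(Y)=-2\mathcal L(\hat\mu_m,\hat\Sigma_m)+Np\,\langle g_m(Y),\psi_*(Y)\rangle .
$$
Theorem 4 follows from Eq. (19) and Markov's inequality. ∎
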